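# Limit laws and a criterion for asymptotic normality in nonparametric benchmark dose estimation

Claude

*Autonomous unpublished manuscript*

## Summary

The isotonic estimator of a benchmark dose (BMD) inverts a monotone fit to quantal data at a level that is itself estimated. We determine its limit laws with no growth condition linking the number of doses, the group sizes and the size of the control group. We assume a continuous monotone risk function with a continuous positive derivative near the BMD, a growing control group, and doses that fill in near the BMD with comparable spacings and comparable group sizes. Elsewhere the design is arbitrary. Under these assumptions we obtain a necessary and sufficient condition for asymptotic normality, which corrects and extends the limit theorem of Piegorsch *et al.* (2012). For balanced designs and risk functions that are Lipschitz at zero, we find the limiting coverage of the percentile bootstrap in the normal case, and we show that it degenerates when the doses are dense. We also give a lower confidence limit that is valid in finite samples for every continuous monotone risk function. It is asymptotically most accurate when the sampling error of the control group dominates.

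**Keywords:** benchmark analysis; bootstrap; Chernoff distribution; extra risk; isotonic regression; quantal response

## 1. Introduction

### 1.1. Benchmark doses from quantal data

In a quantal bioassay, $N_j$ subjects receive dose $x_j$, where $0=x_1<\dots<x_n$, and $Y_j$ of them show an adverse effect. The counts are independent, with $Y_j\sim\mathrm{Bin}(N_j,r_j)$ and $r_j=R(x_j)$. Throughout, the risk function $R$ is continuous and nondecreasing, with $R(0)<1$.

For a benchmark response $\pi\in(0,1)$, the BMD is the smallest dose at which the extra risk $\{R(x)-R(0)\}/\{1-R(0)\}$ reaches $\pi$ (Crump, 1984). Equivalently, it is

$$\xi=\inf\{x:R(x)\ge\lambda\},\qquad \lambda=\pi+(1-\pi)R(0).$$

Exposure limits are usually based on a lower confidence limit for $\xi$, called a BMDL. Unlike an ordinary effective dose, the BMD depends on two parts of the curve: the part near $\xi$, and the background risk $R(0)$ that fixes the target level $\lambda$.

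### 1.2. Design dependence

Bhattacharya and Kong (2007) estimated effective doses by inverting an interpolated isotonic regression, and Bhattacharya and Lin (2010) developed the method further. Piegorsch *et al.* (2012), henceforth PXBL, adapted it to the BMD. With $N^*=\min_jN_j$, their Lemma 2.1 gives consistency when $n\to\infty$ at a rate no faster than a multiple of $(N^*/\log N^*)^{1/2}$. Their Lemma 2.2 asserts a centered normal limit when all group sizes are comparable and all spacings are comparable. Later work on BMDs includes continuous responses (Lin *et al.*, 2015) and monotone additive models (Stringer *et al.*, 2024).

The general theory of isotonic regression suggests a more varied picture. Tang *et al.* (2012), the closest work to ours, studied the fit at an interior point of a regular grid. They found normal, lattice and Chernoff limits, according to the resolution of the grid. Han and Kato (2022) obtained Berry–Esseen bounds for Chernoff-type limits, and Mallick *et al.* (2023) treated triangular arrays with continuously distributed covariates. Monotone fits are also known to be inconsistent at an unreplicated boundary point (Woodroofe and Sun, 1993; Kulikov and Lopuhaä, 2006; Babii and Kumar, 2023). These results do not cover the BMD estimator, which inverts the interior fit at a random level supplied by a replicated boundary point.

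We treat the two parts jointly. The three interior regimes are those of Tang *et al.* (2012). To our knowledge, the law of the fitted background under an arbitrary low-dose design, the resulting laws of the BMD estimator, and the criterion for normality are new. They show that Lemma 2.2 of PXBL does not hold as stated. Its proof conditions on the control proportion, whose variance is not negligible, and it disregards pooling of the control group with low doses, which can destroy normality.

Section 2 gives the large-sample theory. Section 3 treats confidence limits, Section 4 gives an example, and Section 5 discusses consequences and limitations. All proofs are in the Appendix.

## 2. Large-sample benchmark analysis

### 2.1. The estimator and its consistency

Let $p_j=Y_j/N_j$. For $u\le v$ put

$$T_{uv}=\sum_{j=u}^vN_j,\qquad p_{uv}=T_{uv}^{-1}\sum_{j=u}^vY_j,\qquad r_{uv}=Ep_{uv}.$$

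The isotonic fit is $\tilde p_j=\max_{u\le j}\min_{v\ge j}p_{uv}$, and $\tilde R$ is the linear interpolant of the points $(x_j,\tilde p_j)$. The estimator of PXBL is

$$\tilde\xi=\inf\{x\in[0,x_n]:\tilde R(x)\ge\tilde\lambda\},\qquad \tilde\lambda=\pi+(1-\pi)\tilde p_1,$$

with $\inf\emptyset=\infty$. Limits are taken along a sequence of designs, with $R$ and $\pi$ fixed.

Consistency needs no upper bound on the number of doses.

**Lemma 2.1.** *For any design and any $x<x'$, let $T$ be the number of subjects dosed in $[x,x']$. If $\delta=R(x)-\lambda>0$, then*

$$P(\tilde\xi>x')\le e^{-N_1\delta^2/2}+e^{-T\delta^2/2}.$$

*If $\delta=\lambda-R(x')>0$, the same bound holds for $P(\tilde\xi\le x)$.*

*Suppose also that $R(0)>0$, that $\xi$ is the only solution of $R(x)=\lambda$, and that every nondegenerate subinterval of some neighborhood of $\xi$ receives a diverging number of subjects. Then $\tilde\xi\to\xi$ in probability if and only if $N_1\to\infty$.*

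Convergence is almost sure whenever these bounds are summable along the sequence of designs.

### 2.2. Limit laws

We use two assumptions.

**(A)** $R(0)>0$, and $\xi$ is interior to a compact interval $U$ on which $R$ is continuously differentiable, $R'>0$ and $R>R(0)$.

**(D)** $N_1\to\infty$. For a constant $\kappa\ge1$ and sequences $N\ge1$ and $h\to0$, each dose in $U$ has $N\le N_j\le\kappa N$, the doses in $U$ are at least $h$ apart, and each closed subinterval of $U$ of length $\kappa h$ contains a dose.

There is no relation among $N_1$, $N$ and $h$, and $N$ may stay equal to one. The dosed groups outside $U$ are unrestricted. Write

$$\gamma=R'(\xi),\qquad \sigma_0^2=r_1(1-r_1),\qquad \sigma_1^2=\lambda(1-\lambda),$$

$$\rho=\min\{N^{-1/2},(h/N)^{1/3}\},\qquad s=\max\{\rho,N_1^{-1/2}\}.$$

Here $\rho$ is the order of the sampling error near $\xi$, and $s$ is the order of the total sampling error.

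Let $\bar R$ interpolate the points $(x_j,r_j)$ linearly, and let $\bar\xi$ solve $\bar R(\bar\xi)=\lambda$. Define $i$ and $w\in[0,1)$ by $\bar\xi=(1-w)x_i+wx_{i+1}$. The interpolation bias $\bar\xi-\xi$ is $o(h)$, and it is $O(h^2)$ if $R''$ is bounded on $U$. Put

$$\tau_0^2=\frac{(1-\pi)^2\sigma_0^2}{N_1},\qquad \tau_1^2=\sigma_1^2\left\{\frac{(1-w)^2}{N_i}+\frac{w^2}{N_{i+1}}\right\}.$$

The limit laws are built from a standard Brownian motion $W$ and standard normal variables $Z,Z_1,Z_2,\dots$, all independent. The background error is represented by

$$B=\min_{1\le k\le n}\left\{r_{1k}-r_1+\sigma_0\frac{W(T_{1k})}{T_{1k}}\right\}. \tag{2.1}$$

The fit near $\xi$ is represented by $\Gamma$, the linearly interpolated isotonic regression, with weights $N_j$, of

$$G_j=\gamma(x_j-\bar\xi)+\sigma_1Z_j/\sqrt{N_j},\qquad x_j\in U.$$

Set $\xi^\circ=\inf\{x:\Gamma(x)\ge(1-\pi)B\}$.

We write $X\simeq X'$ if $X/s$ and $X'/s$ are bounded in probability and have the same limit law along every subsequence on which either converges in law. Let $\mathbb C$, independent of $W$, have Chernoff's distribution, the law of the minimizer of $t^2$ plus a two-sided standard Brownian motion.

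**Theorem 2.2.** *Under (A) and (D),*

$$\tilde\xi-\bar\xi\simeq\xi^\circ-\bar\xi.$$

*In particular:*

*(a) If $\rho\sqrt{N_1}\to0$, then $\gamma(\tilde\xi-\bar\xi)\simeq(1-\pi)B$.*

*(b) If $Nh^2\to\infty$, then $\gamma(\tilde\xi-\bar\xi)\simeq(1-\pi)B+\tau_1Z$.*

*(c) If $Nh^2\to0$ and $\kappa=1$, then $\gamma(\tilde\xi-\xi)\simeq(1-\pi)B+(4\gamma\sigma_1^2h/N)^{1/3}\,\mathbb C$.*

The law of $B$ is governed by the dosed subjects whose risk is too close to background to be distinguished from it. Their number is measured by

$$M(c)=\sum_{j\ge2}N_j\,\mathbf 1\{r_j\le r_1+c/\sqrt{N_1}\}.$$

The condition that they are few is

**(C)** $M(c)/N_1\to0$ for every $c>0$.

**Lemma 2.3.** *Let $R(0)>0$ and $N_1\to\infty$. Under (C), $\sqrt{N_1}B$ converges in law to $\sigma_0Z$. Suppose instead that $M(c)/N_1\to\infty$ for every $c>0$.*

*(a) If $\max_{j\ge2}N_j/N_1\to0$, the limit is $-\sigma_0|Z|$.*

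*(b) If all groups have the same size, the limit is $\sigma_0\mathbb S$, where $\mathbb S=\inf_{k\ge1}(Z_1+\dots+Z_k)/k$. This variable is negative almost surely, and*

$$P(\mathbb S>-z)=\exp\Big\{-\sum_{k\ge1}k^{-1}\Phi(-z\sqrt k)\Big\},\qquad z>0.$$

### 2.3. Asymptotic normality

Call $\tilde\xi$ *asymptotically normal* if it converges in law to $N(0,1)$ after some nonrandom centering and scaling.

**Theorem 2.4.** *Assume (A) and (D), and let $\rho\sqrt{N_1}\to\theta\in[0,\infty]$. Then $\tilde\xi$ is asymptotically normal if and only if both of the following hold:*

*(i) $\theta=\infty$, or (C) holds;*

*(ii) $\theta=0$, or $Nh^2\to\infty$.*

*In that case*

$$\gamma(\tilde\xi-\bar\xi)/\tau\xrightarrow{L}N(0,1),$$

*where $\tau^2=\tau_0^2+\tau_1^2$ if $\theta>0$, and $\tau=\tau_0$ if $\theta=0$.*

Convergence of $\rho\sqrt{N_1}$ can always be arranged by passing to a subsequence. If $R(0)=0$, then $\tilde p_1=0$ almost surely. Theorems 2.2 and 2.4 then hold, with the same proofs, on reading $B=0$ and $N_1=\infty$.

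Call a design satisfying (D) *balanced* if the dose range is fixed, all group sizes lie in $[N,\kappa N]$, and all spacings lie in $[h,\kappa h]$. This is the setting of PXBL, and $n$ is then of order $1/h$.

**Corollary 2.5.** *Assume (A), a balanced design, and $R(x)-R(0)=O(x)$ as $x\downarrow0$. Then $\tilde\xi$ is asymptotically normal if and only if*

$$\sqrt N\{R(x_2)-R(0)\}\to\infty. \tag{2.2}$$

*Under (2.2), the normal limit of Theorem 2.4 holds with $\tau^2=\tau_0^2+\tau_1^2$. If instead $Nh^2\to0$ and all groups have size $N$, then*

$$\sqrt N\,\gamma(\tilde\xi-\xi)\xrightarrow{L}(1-\pi)\sigma_0\mathbb S.$$

When $0<R'(0)<\infty$, normality therefore holds exactly when $n=o(\sqrt N)$. Curves that are flat at zero are less favorable. For the log-probit model used in the simulations of PXBL, $R(x)-R(0)$ vanishes faster than every power of $x$. Normality then fails whenever $n$ grows like a positive power of $N$.

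For example, take that model with positive background risk, equal group sizes, equal spacings and $n\asymp N^{1/3}$. The growth conditions in both lemmas of PXBL are met, and the interpolation bias is negligible. Theorem 2.2(b) and Lemma 2.3(b) give

$$\gamma(\tilde\xi-\xi)\simeq\tau_0\mathbb S+\tau_1Z,$$

with independent terms of the same order. Hence $\liminf P(\tilde\xi<\xi)>1/2$, whereas their Lemma 2.2 implies the limit $1/2$.

## 3. Lower confidence limits

### 3.1. The percentile bootstrap

PXBL resample $Y_j^*\sim\mathrm{Bin}(N_j,\check p_j)$, where $\check p_j=p_j$ except that proportions equal to 0 or 1 are moved inward by at most $1/(4N_j)$. Let $\tilde\xi^*$ be the estimator computed from a resample, and let $P^*$ denote probability given the data. With unlimited resampling, their BMDL is the $\alpha$-quantile of $\tilde\xi^*$ under $P^*$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

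**Theorem 3.1.** *Assume (A), a balanced design, and $R(x)-R(0)=O(x)$ as $x\downarrow0$.*

*(a) If (2.2) holds and $\gamma(\bar\xi-\xi)/\tau\to b\in[-\infty,\infty]$, the coverage of the percentile BMDL tends to $\Phi(z_\alpha-b)$.*

*(b) If $Nh^2\to0$, then $P^*(\tilde\xi^*<\xi)\to1$ in probability. At every fixed level, the coverage of the percentile BMDL tends to one, and that of a two-sided percentile interval tends to zero.*

Part (a) justifies the procedure of PXBL when (2.2) holds and the bias is negligible. Bootstrap failure is familiar for monotone estimators at interior points (Sen *et al.*, 2010). The failure in (b) has a different cause, namely pooling at the control group.

### 3.2. A finite-sample BMDL

Monotonicity turns bounds on block averages into bounds on the curve. This idea underlies the confidence bands of Dümbgen (2003) and Dimitriadis *et al.* (2023). For a BMDL we need only control blocks that start at $\xi$, so no correction for the number of doses is required.

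Fix an integer $T\ge1$ and $\beta\in(0,\alpha)$, both independent of the responses. Let $\ell$ be the lower $1-(\alpha-\beta)$ confidence limit of Clopper and Pearson (1934) for $R(0)$, computed from $Y_1$ alone. Put $\underline\lambda=\pi+(1-\pi)\ell$ and

$$\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.$$

Let $J$ be the largest index such that

$$\tilde p_J<\underline\lambda\quad\text{and}\quad T\,\mathrm{kl}(\tilde p_J,\underline\lambda)\ge\log(1/\beta). \tag{3.1}$$

Define $\underline\xi$ as the largest dose $x_u$, $u\le J$, for which $T_{uJ}\ge T$. Set $\underline\xi=0$ if there is no such $J$ or $u$.

**Theorem 3.2.** *(a) For every design and every continuous nondecreasing $R$ with $R(0)<1$, we have $P(\underline\xi\le\xi)\ge1-\alpha$.*

*(b) Assume (A), (D) and $(\rho+h)\sqrt{N_1}\to0$. Take $T=\lceil\rho^{-2}\rceil$ and $\beta=\min\{\alpha/2,\rho\sqrt{N_1}\}$. Then*

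$$\gamma(\underline\xi-\xi)/\tau_0\xrightarrow{L}N(-z_\alpha,1),$$

*so the coverage tends to $1-\alpha$. Moreover, every lower limit $L$ with the property in (a) satisfies, for each $y>0$,*

$$\limsup P(L>\xi-y\tau_0/\gamma)\le\Phi(y-z_\alpha)=\lim P(\underline\xi>\xi-y\tau_0/\gamma).$$

For balanced designs the condition in (b) is $Nh^2\to0$. Thus $\underline\xi$ is asymptotically exact and most accurate in the regime where the percentile bootstrap degenerates.

## 4. Numerical example: formaldehyde carcinogenicity

Table 2 of PXBL gives the tumor proportions $0/122$, $0/27$, $0/126$, $3/113$, $21/34$ and $150/182$ at $0$, $0.7$, $2$, $6$, $10$ and $15$ ppm. These are already ordered, so $\tilde p_j=p_j$. To illustrate the calculation, take $\pi=0.10$, $\alpha=0.05$, $\beta=0.025$ and $T=100$.

No control animal responded, so $\ell=0$ and $\underline\lambda=0.1$. We have $100\,\mathrm{kl}(3/113,0.1)\approx4.12$, which exceeds $\log40\approx3.69$, while $\tilde p_5>0.1$. Hence $J=4$. Since $N_4=113\ge T$, the limit is $\underline\xi=6.0$ ppm.

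PXBL report a bootstrap limit of 6.33 ppm. The smaller value does not rely on linear interpolation between 6 and 10 ppm.

## 5. Discussion

PXBL asked how their method behaves with many doses and few subjects per dose. Lemma 2.1 shows that one subject per dosed group suffices for consistency, but that with positive background risk the control group must grow. Theorem 2.2 gives the limit laws for such designs.

Theorem 2.4 suggests two ways to keep a normal limit when $Nh^2\to\infty$ and the curve may be flat at zero. One is to enlarge the control group so that $N_1/N\to\infty$. The other is to place few subjects at doses whose risk is practically at background, so that (C) holds.

Our limit theorems require $h\to0$ and $R'(\xi)>0$, and they give no rate of convergence. They need not describe a four- or six-dose experiment accurately. The inequalities in Lemma 2.1 and Theorem 3.2(a) do apply to such experiments.

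## References

Babii A, Kumar R. Isotonic regression discontinuity designs. Journal of Econometrics. 2023; 234:371–393.

Bhattacharya RN, Kong M. Consistency and asymptotic normality of the estimated effective doses in bioassay. Journal of Statistical Planning and Inference. 2007; 137:643–658.

Bhattacharya RN, Lin L. An adaptive nonparametric method in benchmark analysis for bioassay and environmental studies. Statistics and Probability Letters. 2010; 80:1947–1953.

Clopper CJ, Pearson ES. The use of confidence or fiducial limits illustrated in the case of the binomial. Biometrika. 1934; 26:404–413.

Crump KS. A new method for determining allowable daily intakes. Fundamental and Applied Toxicology. 1984; 4:854–871.

Dimitriadis T, Dümbgen L, Henzi A, Puke M, Ziegel J. Honest calibration assessment for binary outcome predictions. Biometrika. 2023; 110:663–680.

Dümbgen L. Optimal confidence bands for shape-restricted curves. Bernoulli. 2003; 9:423–449.

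Feller W. An Introduction to Probability Theory and Its Applications, Vol. II. 2nd ed. Wiley; New York: 1971.

Groeneboom P. Estimating a monotone density. In: Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. II. Wadsworth; 1985. p. 539–555.

Han Q, Kato K. Berry–Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. Annals of Applied Probability. 2022; 32:1459–1498.

Kim J, Pollard D. Cube root asymptotics. Annals of Statistics. 1990; 18:191–219.

Komlós J, Major P, Tusnády G. An approximation of partial sums of independent RV's, and the sample DF. II. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete. 1976; 34:33–58.

Kulikov VN, Lopuhaä HP. The behavior of the NPMLE of a decreasing density near the boundaries of the support. Annals of Statistics. 2006; 34:742–768.

Lin L, Piegorsch WW, Bhattacharya R. Nonparametric benchmark dose estimation with continuous dose-response data. Scandinavian Journal of Statistics. 2015; 42:713–731.

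Mallick S, Sarkar S, Kuchibhotla AK. Generalized asymptotic limit theory and inference for isotonic regression. 2023; arXiv:2310.20058.

Piegorsch WW, Xiong H, Bhattacharya RN, Lin L. Nonparametric estimation of benchmark doses in environmental risk assessment. Environmetrics. 2012; 23:717–728.

Robertson T, Wright FT, Dykstra RL. Order Restricted Statistical Inference. Wiley; Chichester: 1988.

Sen B, Banerjee M, Woodroofe M. Inconsistency of bootstrap: the Grenander estimator. Annals of Statistics. 2010; 38:1953–1977.

Stringer A, Akkaya Hocagil T, Cook RJ, Ryan LM, Jacobson SW, Jacobson JL. Semi-parametric benchmark dose analysis with monotone additive models. Biometrics. 2024; 80:ujae098.

Tang R, Banerjee M, Kosorok MR. Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. Annals of Statistics. 2012; 40:45–72.

Woodroofe M, Sun J. A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. Statistica Sinica. 1993; 3:501–515.

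## Appendix

Constants denoted by $C$ do not change along the sequence of designs.

### Preliminary bounds

Let $S_t$ be the partial sums of independent centered Bernoulli variables, or of independent centered normal variables with variances at most $1/4$. By Hoeffding's lemma, $\exp(8aS_t-8a^2t)$ is a supermartingale. Hence, for $a,y>0$,

$$P(S_t\ge at+y\text{ for some }t\ge0)\le e^{-8ay}, \tag{A.1}$$

and likewise for $-S_t$.

Let $\omega_j(T)$ be the maximum of $|p_{uv}-r_{uv}|$ over $u\le j\le v$ with $T_{uv}\ge T$. Split each block after group $j$. Applying (A.1) to both parts and both signs, with slope $y/2$ and intercept $yT/4$, gives

$$P\{\omega_j(T)\ge y\}\le4e^{-Ty^2}. \tag{A.2}$$

The max–min formula and monotonicity of the means give, for $u\le j\le v$,

$$r_u-\omega_j(T_{uj})\le\tilde p_j\le r_v+\omega_j(T_{jv}). \tag{A.3}$$

Both statements also hold for the observations $G_j$, each of which can be regarded as an average of $N_j$ normal variables.

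Now assume (A) and (D), and put $K=\lceil\rho/h\rceil$. Then $(K-1)h<\rho$ and $KN\ge\rho^{-2}$. For a positive integer $A$, apply (A.2) and (A.3) with $u=j-AK+1$ and $v=j+AK-1$ at the two doses adjacent to $x$. For any nonrandom sequence $x\to\xi$ we obtain, eventually,

$$P\{|\tilde R(x)-\bar R(x)|>(CA+y)\rho\}\le8e^{-Ay^2},\qquad y>0. \tag{A.4}$$

This always holds for $A=1$. It holds for every fixed $A$ if $Nh^2$ is bounded, since then $h=O(\rho)$. The constant $C$ depends neither on $A$ nor on the sequence $x$. The same bound holds for $\Gamma(x)-\gamma(x-\bar\xi)$.

We also need a *restriction property*. Let $[u_0,v_0]$ be the maximal run of indices whose fitted value equals $\tilde p_j$. The convex minorant description of the fit (Robertson *et al.*, 1988, Chapter 1) gives $p_{uv_0}\le\tilde p_j\le p_{u_0v}$ for all $u\le j\le v$. Therefore $\tilde p_j$ is unchanged when the fit is computed from any interval of groups containing $[u_0,v_0]$.

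**Lemma A.1.** *Fix $q\in(0,1)$, and let $\delta\to0$ and $T\to\infty$. Let $S_t$ be the centered partial sums of independent Bernoulli variables whose means $q_t$ satisfy $|q_t-q|\le\delta$. They can be constructed together with a Brownian motion $W$ so that*

$$\sup_t\frac{|S_t-\sqrt{q(1-q)}\,W(t)|}{\max(t,T)}=o_p(T^{-1/2}).$$

*Proof.* Write the variables as $\mathbf 1\{U_t\le q_t\}$ with independent uniform $U_t$. Let $S_t'$ be the centered partial sums of $\mathbf 1\{U_t\le q\}$. The increments of $S_t-S_t'$ are independent and centered, with variances at most $\delta$. By the Hájek–Rényi inequality,

$$P\left\{\sup_t\frac{|S_t-S_t'|}{\max(t,T)}>\frac{\varepsilon}{\sqrt T}\right\}\le\frac{\delta T}{\varepsilon^2}\sum_{t\ge1}\max(t,T)^{-2}\le\frac{3\delta}{\varepsilon^2}.$$

The increments of $S_t'$ are bounded and identically distributed. By Komlós *et al.* (1976), $W$ can be chosen so that $S_t'-\sqrt{q(1-q)}\,W(t)=O(\log t)$ almost surely. ∎

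**Lemma A.2.** *Under (A) and (D), the Brownian motion in (2.1) can be chosen independent of the responses at doses in $U$, and so that $\tilde p_1-r_1=B+o_p(N_1^{-1/2})$.*

*Proof.* Put $\delta=N_1^{-1/4}$, and let $m$ be the last index with $r_m\le r_1+\delta$. Eventually groups $1,\dots,m$ lie outside $U$. Let $q=\min_{k\le m}p_{1k}$. With probability tending to one, $q\le p_1\le r_1+\delta/2$. On that event, for every $k>m$,

$$T_{1k}(p_{1k}-q)\ge\sum_{j=m+1}^k(Y_j-N_jq)\ge\sum_{j=m+1}^k(Y_j-N_jr_j)+\frac\delta2T_{m+1,k}.$$

By (A.1), the right side is at least $-O_p(1/\delta)$, uniformly in $k$. Thus $0\le q-\tilde p_1=O_p(N_1^{-3/4})$. The same argument shows that restricting (2.1) to $k\le m$ changes $B$ by $O_p(N_1^{-3/4})$.

Apply Lemma A.1 to the subjects in groups $1,\dots,m$, with reference mean $r_1$ and $T=N_1$. The terms of the two restricted minima then agree uniformly up to $o_p(N_1^{-1/2})$. ∎

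Finally, $V(t)=tW(N_1/t)/\sqrt{N_1}$ is a standard Brownian motion, and

$$\sqrt{N_1}B=\min_k\{d_k+\sigma_0V(t_k)\},\qquad t_k=\frac{N_1}{T_{1k}},\quad d_k=\sqrt{N_1}(r_{1k}-r_1). \tag{A.5}$$

Here $t_1=1$, $d_1=0$ and $d_k\ge0$. In particular, $\sqrt{N_1}B\le\sigma_0V(1)$ and $B=O_p(N_1^{-1/2})$.

### Proof of Lemma 2.1

We may assume $T\ge1$. Let $u$ and $v$ index the first and last doses in $[x,x']$. By (A.1), with slope $\delta/4$ and intercept $\delta T/4$,

$$P(S_t\ge\delta t/2\text{ for some }t\ge T)\le e^{-T\delta^2/2},$$

and likewise for $-S_t$.

Suppose $\delta=R(x)-\lambda>0$. Then $\tilde p_v\ge\min_{k\ge v}p_{uk}>\lambda+\delta/2$, except with probability at most $e^{-T\delta^2/2}$. Also $\tilde p_1\le p_1<r_1+\delta/2$, except with probability at most $e^{-N_1\delta^2/2}$. Together these imply $\tilde\xi\le x'$. The second bound follows in the same way from $\tilde p_u\le\max_{k\le u}p_{kv}$ and $\tilde p_1-r_1\ge\min_k(p_{1k}-r_{1k})$.

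The two bounds give consistency when $N_1\to\infty$. If $N_1$ is bounded along a subsequence, then $P(Y_1=0)$ is bounded away from zero there. On that event $\tilde\lambda=\pi<\lambda$. Choose $x<x'<\xi$ close to $\xi$ with $R(x)>\pi$. By (A.2) and (A.3), $\tilde R(x')>\pi$ with probability tending to one. Hence $P(\tilde\xi\le x')$ does not tend to zero. ∎

### Proof of Theorem 2.2

Put $x(z)=\bar\xi+zs/\gamma$, $\Delta=\gamma(\tilde\xi-\bar\xi)/s$ and $\Delta^\circ=\gamma(\xi^\circ-\bar\xi)/s$. Define

$$F(z)=\frac{\tilde R(x(z))-\tilde\lambda}{s},\qquad F^\circ(z)=\frac{\Gamma(x(z))-(1-\pi)B}{s}.$$

For fixed $z$, eventually $\{\Delta\le z\}=\{F(z)\ge0\}$ and $\{\Delta^\circ\le z\}=\{F^\circ(z)\ge0\}$.

The slopes of $\bar R$ tend to $\gamma$ on shrinking neighborhoods of $\xi$, so $\bar R(x(z))=\lambda+zs+o(s)$. By (A.4) and Lemma A.2, $F(z)-z$ and $F^\circ(z)-z$ are $O_p(1)$, with limiting tail bounds that do not depend on $z$. Thus $\Delta$ and $\Delta^\circ$ are $O_p(1)$.

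We use the following observation, which is proved by taking $z$ in a fine finite grid. If $\Lambda=O_p(1)$ and $F(z)=z-\Lambda+o_p(1)$ for each fixed $z$, then $\Delta=\Lambda+o_p(1)$. The same holds for $F^\circ$ and $\Delta^\circ$.

Every subsequence has a further subsequence in one of three cases.

*Case I: $\rho=o(s)$.* By (A.4) and Lemma A.2, both $F(z)$ and $F^\circ(z)$ equal $z-(1-\pi)B/s+o_p(1)$. The observation proves the main assertion in this case, and also (a).

*Case II: $\rho\asymp s$ and $Nh^2\to\infty$.* If $x_j\to\xi$, then (A.2) gives

$$\max_{u<j}p_{u,j-1}\le r_{j-1}+O_p(N^{-1/2}),\qquad \min_{v>j}p_{j+1,v}\ge r_{j+1}-O_p(N^{-1/2}).$$

Adjacent risks differ by an amount of order $h$, and $N^{-1/2}=o(h)$. With probability tending to one, $p_j$ therefore lies between this maximum and this minimum, and then $\tilde p_j=p_j$.

Since $s=o(h)$, the interpolation weights at $x(z)$ differ from those at $\bar\xi$ by $o(1)$. The observation yields

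$$\gamma(\tilde\xi-\bar\xi)=(1-\pi)(\tilde p_1-r_1)-(1-w)(p_i-r_i)-w(p_{i+1}-r_{i+1})+o_p(s). \tag{A.6}$$

The same argument applies to $\xi^\circ$. By Lemma A.2 and the central limit theorem, both $\gamma(\tilde\xi-\bar\xi)$ and $\gamma(\xi^\circ-\bar\xi)$ are $\simeq(1-\pi)B+\tau_1Z$. This proves the main assertion in this case. It also proves (b), because $\tau_1=o(s)$ when $Nh^2\to\infty$ in Case I.

*Case III: $\rho\asymp s$ and $Nh^2$ is bounded.* Now $h=O(\rho)$ and $\rho N/h\asymp\rho^{-2}$. Fix $z$ and $\varepsilon>0$. Let $x_j\le x(z)<x_{j+1}$, and put $L=\lfloor\varepsilon s/(\gamma\kappa h)\rfloor$.

Consider the window of doses within $A\rho$ of $\bar\xi$, where $A$ is large and fixed. It contains at most $CA\rho^{-2}$ subjects. By (A.2) and (A.3), the fitted values at its two ends differ from those at $j$, $j+1$, $j+L$ and $j+L+1$, for both the binomial and the Gaussian data, outside an event of probability at most $\delta_A+o(1)$. Here $\delta_A\to0$ as $A\to\infty$. Off that event, the restriction property lets us compute these four fitted values from the window alone, and we now do so.

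Apply Lemma A.1 to the window, with $q=\lambda$ and $T=\rho^{-2}$, independently of the construction in Lemma A.2. Use the increments of the resulting Brownian motion to define the $Z_k$ in the window. The centered partial sums of the two data sets then differ uniformly by $o_p(\rho^{-1})$. Also, $r_k-\lambda=\gamma(x_k-\bar\xi)+o(\rho)$ uniformly in the window.

A block of at least $L+1$ groups has at least $\varepsilon\rho^{-2}/C$ subjects. Writing $G_{uv}$ for weighted block averages, we conclude that $p_{uv}-\lambda=G_{uv}+o_p(\rho)$ uniformly over such blocks in the window. For $k=j,j+1$ it follows that

$$\tilde p_k-\lambda\le\max_{u\le k}\min_{v\ge k+L}(p_{uv}-\lambda)=\max_{u\le k}\min_{v\ge k+L}G_{uv}+o_p(\rho)\le\Gamma(x_{k+L})+o_p(\rho).$$

Since $x_{k+L}-x_k\le\varepsilon s/\gamma$, interpolation and Lemma A.2 give

$$F(z)\le F^\circ(z+\varepsilon)+o_p(1).$$

Interchanging the two data sets gives $F^\circ(z)\le F(z+\varepsilon)+o_p(1)$.

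It remains to remove the $o_p(1)$ terms. The weighted mean of the Gaussian errors in the window is independent of $B$ and of the deviations from that mean. Its variance is at least $\rho^2/(CA)$. Adding a constant to all observations adds that constant to the fit. Hence the windowed versions of $F^\circ(z)$ and $F^\circ(z+\varepsilon)$ have densities bounded by $C\sqrt A$. Taking limits along the designs and then letting $A\to\infty$, we obtain

$$P(\Delta\le z)\le P(\Delta^\circ\le z+\varepsilon)+o(1),\qquad P(\Delta^\circ\le z)\le P(\Delta\le z+\varepsilon)+o(1).$$

Since $z$ and $\varepsilon$ are arbitrary, the subsequential limit laws agree. This completes the proof of the main assertion.

*Proof of (c).* Here $\bar\xi-\xi=o(\rho)$, and by Case I we may assume $\rho\asymp s$. The variable $(1-\pi)B/\rho$ is tight and independent of $\Gamma$. We may therefore condition on it, and suppose that its value converges to a number $y$.

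By the switching relation (Groeneboom, 1985), $\xi^\circ$ is within $h$ of the dose $x_k$ that minimizes $\rho\sum_{j\le k}N\{G_j-(1-\pi)B\}$, where the sum runs over doses in $U$. Put $x_k=\bar\xi+t\rho$. The mesh in $t$ is $h/\rho\to0$, and $N\rho^3/h=1$. After subtraction of a constant, the process being minimized thus converges in law, uniformly on compact sets, to

$$\sigma_1W'(t)+\gamma t^2/2-yt,$$

where $W'$ is a two-sided Brownian motion.

The minimizers are tight by (A.4), and the limit has a unique minimizer almost surely. They therefore converge in law (Kim and Pollard, 1990, Lemma 2.6 and Theorem 2.7). By stationarity of increments and Brownian scaling, the limiting minimizer is distributed as $y/\gamma+(2\sigma_1/\gamma)^{2/3}\mathbb C$. Multiplying by $\gamma\rho$ gives (c). ∎

### Proof of Lemma 2.3

Use (A.5), with the same $V$ for every design. If $t_k\le1-\varepsilon$, at least a fraction $\varepsilon$ of the first $T_{1k}$ subjects are dosed. Thus $d_k\ge c\{\varepsilon-M(c)/N_1\}$ for every $c>0$. Under (C), these $d_k$ tend to infinity uniformly. Continuity of $V$ then gives $\sqrt{N_1}B\to\sigma_0V(1)$.

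In case (a), for each $c>0$ the points $t_k$ with $d_k\le c$ become dense in $[0,1]$. The limit is therefore $\sigma_0\min_{[0,1]}V$, which is distributed as $-\sigma_0|Z|$.

In case (b), $t_k=1/k$, and $d_k\to0$ for each fixed $k$. As $d_k\ge0$, the limit is $\sigma_0\inf_kV(1/k)$. By time inversion this is distributed as $\sigma_0\mathbb S$. It is negative because a centered Gaussian random walk takes negative values almost surely.

For a random walk $H_k$ with positive drift, the Sparre Andersen–Spitzer identity (Feller, 1971, §XII.7) states that

$$P(H_k>0\text{ for all }k\ge1)=\exp\Big\{-\sum_{k\ge1}k^{-1}P(H_k\le0)\Big\}.$$

Taking $H_k=Z_1+\dots+Z_k+kz$ gives the formula. ∎

### Proof of Theorem 2.4

Sufficiency follows from Theorem 2.2(a) and (b), Lemma 2.3, and the fact that $B=o_p(s)$ when $\theta=\infty$. In each case $\tau\asymp s$.

For necessity, suppose that $\tilde\xi$ is asymptotically normal. By the convergence of types theorem, every subsequential limit $\Delta_\infty$ of $\Delta$, and hence of $\Delta^\circ$, has a law $N(\mu,\sigma^2)$ with $\sigma\ge0$. Put

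$$a=\lim\tau_0/s=(1-\pi)\sigma_0/\max(1,\theta).$$

By (A.5), $(1-\pi)B\le\tau_0V(1)$.

*Suppose (ii) fails.* Then $\rho\asymp s$, and we may pass to a subsequence on which $Nh^2$ is bounded and $\Delta^\circ$ converges in law. For $z>0$, $\varepsilon\in(0,1)$ and any positive integer $A$, (A.4) gives

$$P(\Delta_\infty>z)\le8e^{-A\varepsilon^2z^2}+P\{aZ\ge(1-\varepsilon)z-CA\}.$$

Letting $z\to\infty$, with $\varepsilon$ small and $A$ large, shows that $\sigma\le a$.

To treat the left tail, we show that for each $m>0$ there is $c_m>0$, independent of $z$, such that

$$\liminf P\{\Gamma(x(z))\ge(z+m)s\}\ge c_m\quad\text{for every real }z. \tag{A.7}$$

Let $x_j\le x(z)<x_{j+1}$. For $k\ge j-K+1$, replace the mean $\mu_k=\gamma(x_k-\bar\xi)$ of $G_k$ by $\mu_k'=\max\{\mu_k,(z+m+3)s\}$, and leave the other means unchanged. The new means are nondecreasing. By (A.2) and (A.3), the event $E$ in (A.7) has probability at least $1-4e^{-9}>1/2$ under the new law $P'$.

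The means have changed by $O(\rho)$ for $O(\rho^{-2})$ subjects, with constants depending on $m$ but not on $z$. The Cauchy–Schwarz inequality gives

$$\frac14\le P'(E)^2\le P(E)\exp\Big\{\sum_kN_k(\mu_k'-\mu_k)^2/\sigma_1^2\Big\}.$$

The exponent is bounded, which proves (A.7).

Since $\Gamma$ and $V$ are independent, it follows that

$$P(\Delta_\infty\le z)\ge c_mP(aZ<z+m)\quad\text{for all real }z\text{ and all }m>0.$$

If $a=0$, this makes $\Delta_\infty$ unbounded below, although $\sigma=0$. If $a>0$, choose $m>|\mu|$. Because $\sigma\le a$, we get $\Phi\{(z-\mu)/a\}\ge c_m\Phi\{(z+m)/a\}$ for all $z<\mu$. This is false as $z\to-\infty$. Hence (ii) must hold.

*Suppose (ii) holds and (i) fails.* Then $a>0$. Along a subsequence, $M(c)\ge\varepsilon N_1$ for some $c,\varepsilon>0$. The last index $k$ with $r_k\le r_1+c/\sqrt{N_1}$ has $d_k\le c$ and $t_k\le1/(1+\varepsilon)$. Pass to a further subsequence on which $t_k\to t<1$ and $\Delta$ converges in law. If $\theta>0$, arrange also that $\tau_1/s\to b$. If $\theta=0$, put $b=0$.

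By Theorem 2.2(a) and (b), and the terms with indices $1$ and $k$ in (A.5), $\Delta_\infty$ is stochastically smaller than both

$$N(0,\,a^2+b^2)\qquad\text{and}\qquad N(ac/\sigma_0,\;a^2t+b^2).$$

Comparing left tails with the first law gives $\sigma^2\ge a^2+b^2$. Comparing right tails with the second gives $\sigma^2\le a^2t+b^2$. This is a contradiction. ∎

### Proof of Corollary 2.5

In a balanced design $\rho\sqrt{N_1}$ is bounded. Since $N_2\asymp N_1$, condition (C) is equivalent to (2.2). Since $R(x_2)-R(0)=O(h)$, condition (2.2) implies $Nh^2\to\infty$, and then $\rho\sqrt{N_1}$ is also bounded away from zero. Applying Theorem 2.4 along subsequences proves the first two assertions.

If $Nh^2\to0$, then $\rho\sqrt{N_1}\to0$ and $\bar\xi-\xi=o(N^{-1/2})$. Also $\sqrt N(r_k-r_1)\to0$ for each fixed $k$, so $M(c)/N_1\to\infty$ for every $c>0$. Theorem 2.2(a) and Lemma 2.3(b) give the last assertion. ∎

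### Proof of Theorem 3.1

Work under the joint law of the data and one resample. With $\check p_{uv}$ the weighted average of the $\check p_j$, write

$$p_{uv}^*-r_{uv}=(p_{uv}^*-\check p_{uv})+(\check p_{uv}-p_{uv})+(p_{uv}-r_{uv}).$$

The proof of (A.2) did not use monotonicity, so it applies conditionally to the first term. The second term is at most $1/(4N)$ in absolute value. Thus (A.3) holds for the resampled fit, with $\omega_j(T)$ replaced by a quantity of order $O_p(T^{-1/2}+N^{-1})$.

(a) The argument of Case II applies to both the data and the resample. By (2.2), it also shows that $\tilde p_1=p_1$ and $\tilde p_1^*=p_1^*$ with probability tending to one. Subtracting the two versions of (A.6) gives

$$\gamma(\tilde\xi^*-\tilde\xi)=(1-\pi)(p_1^*-p_1)-(1-w)(p_i^*-p_i)-w(p_{i+1}^*-p_{i+1})+o_p(\tau).$$

By the conditional central limit theorem, the percentile BMDL equals $\tilde\xi-z_\alpha\tau/\gamma+o_p(\tau)$. Corollary 2.5 now gives the limiting coverage $\Phi(z_\alpha-b)$.

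(b) Here $s=N_1^{-1/2}$ eventually, and $\rho+h+N^{-1}=o(s)$. For fixed $z<0$, therefore, $x(z)<\xi$ eventually and $\tilde R^*(x(z))=\lambda+zs+o_p(s)$.

Pass to a subsequence on which every $t_k$ converges, and denote the limits again by $t_k$. Then $0<t_k\le\kappa/k$. For fixed $m$, the variables $\sqrt{N_j}(p_j^*-r_1)$, $j\le m$, converge to independent $N(0,2\sigma_0^2)$ variables. Since $\tilde p_1^*\le\min_{k\le m}p_{1k}^*$,

$$\liminf P(\tilde\xi^*<\xi)\ge P\Big\{\sqrt2(1-\pi)\sigma_0\min_{k\le m}V(t_k)<z\Big\}.$$

By Blumenthal's zero–one law, $\inf_kV(t_k)<0$ almost surely. Letting $m\to\infty$ and $z\uparrow0$ gives $P(\tilde\xi^*\ge\xi)\to0$. Markov's inequality then gives $P^*(\tilde\xi^*\ge\xi)\to0$ in probability. Every fixed bootstrap quantile thus lies below $\xi$ with probability tending to one. ∎

### Proof of Theorem 3.2

(a) We may assume $\xi\le x_n$. Let $j$ be the first index with $x_j\ge\xi$, and put $q=\min\{p_{jv}:T_{jv}\ge T\}$. If this set is empty, then $\underline\xi\le\xi$ always.

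Suppose that $\ell\le r_1$ and $\underline\xi>\xi$. Then $T_{jJ}\ge T$, so $q\le\tilde p_J<\underline\lambda\le\lambda$. By (3.1) and the monotonicity of $\mathrm{kl}$ on either side of the diagonal, $T\,\mathrm{kl}(q,\lambda)\ge\log(1/\beta)$. Hence $q\le a$, where $a$ is the largest number in $[0,\lambda)$ with $T\,\mathrm{kl}(a,\lambda)\ge\log(1/\beta)$. If there is no such number, the event under consideration is empty.

List the individual responses $E_1,E_2,\dots$ in order of dose, starting from group $j$. Their means are at least $\lambda$. Therefore

$$\prod_{k\le t}\Big(\frac a\lambda\Big)^{E_k}\Big(\frac{1-a}{1-\lambda}\Big)^{1-E_k}$$

is a nonnegative supermartingale starting at one, with $0^0=1$. On $\{q\le a\}$ it reaches $\exp\{T\,\mathrm{kl}(a,\lambda)\}\ge1/\beta$. Thus $P(q\le a)\le\beta$. Since $P(\ell>r_1)\le\alpha-\beta$, part (a) follows.

(b) Eventually $s=N_1^{-1/2}$, and (3.1) is equivalent to $\tilde p_J\le\lambda'$ for a threshold $\lambda'$. By Pinsker's inequality and the choice of $T$ and $\beta$,

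$$0\le\underline\lambda-\lambda'\le\{\log(1/\beta)/(2T)\}^{1/2}=o(s).$$

Since $\beta\to0$, the normal approximation to the binomial gives $\ell=p_1-z_\alpha\sigma_0s+o_p(s)$. Therefore $(\lambda'-\lambda)/\tau_0$ converges in law to $N(-z_\alpha,1)$.

As in Case I, the last point at which $\tilde R\le\lambda'$ equals $\bar\xi+(\lambda'-\lambda)/\gamma+o_p(s)$. With probability tending to one, $\underline\xi$ lies within $\kappa h(T/N+2)=O(\rho+h)=o(s)$ of that point. Also $\bar\xi-\xi=o(s)$. This proves the limit law.

For optimality, put $\xi_y=\xi-y\tau_0/\gamma$. Eventually $x_2<\xi_y$. Let $R_y$ agree with $R$ from $x_2$ onward and be linear on $[0,x_2]$, with

$$R_y(0)=\frac{R(\xi_y)-\pi}{1-\pi}=r_1-\{y+o(1)\}\frac{\sigma_0}{\sqrt{N_1}}.$$

Eventually $R_y$ is a continuous nondecreasing risk function whose BMD is $\xi_y$. Rejecting when $L>\xi_y$ is therefore a test of $R_y$ with level at most $\alpha$.

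The laws of the data under $R_y$ and $R$ differ only in $Y_1$. By the Neyman–Pearson lemma, the most powerful such test rejects for large $Y_1$. By the central limit theorem, its power under $R$ tends to $\Phi(y-z_\alpha)$. The limit law of $\underline\xi$ shows that it attains this bound. ∎
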